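# An Efficiency Bound for the Bayesian Comparison of Moment Condition Models

Claude

*Autonomous unpublished manuscript*

**Abstract.** Marginal likelihoods built from the exponentially tilted empirical likelihood (ETEL) select moment condition models consistently. This paper asks whether they do so optimally, and whether the resulting model probabilities can be taken at face value. The setting is a smooth, strongly identified and correctly specified encompassing model of fixed dimension, with Lipschitz priors and a Lipschitz information matrix. We determine the minimax probability of selecting the wrong model, up to a polynomially small relative error. It is of order $\sqrt{\log n/n}$. With more than three moments, the ETEL rule attains it, its model probabilities are calibrated, and no uniformly calibrated procedure puts less mass on false models to first order. With fewer than three moments the rule can miss the bound by a power of $n$, but trimming restores the results as long as more than two moments exist. For a single doubtful restriction, under further smoothness, moments of all orders and Cramér's condition, the local risk of the ETEL rule is within a factor $1+O(\log n/n)$ of the bound. Continuously updated GMM loses an additional factor $1+\kappa^2\log^2 n/(18n)$, where $\kappa$ is the skewness of the efficient influence function.

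## 1 Introduction

The purpose of this paper is to find the best possible way of choosing among models defined by restrictions $E^P[g(X,\psi)]=0$ when nothing else is known about the form of $P$. For estimation, the corresponding question is settled. Chamberlain (1987) gave the efficiency bound, and the generalized method of moments (GMM) attains it. Newey and Smith (2004) and Schennach (2007) showed that empirical likelihood (EL) and ETEL improve on GMM at higher order.

For selection, the theory that we know of stops at consistency. Andrews (1999) and Hong, Preston and Shum (2003) proved it for penalized GMM and generalized EL criteria. Chib, Shin and Simoni (2018), hereafter CSS, embedded the competing models in one model by adding a free parameter to each doubtful restriction. They proved consistency of the marginal likelihood based on the Bayesian ETEL of Schennach (2005), and later extended the method to conditional moments and endogeneity (Chib, Shin and Simoni 2022, 2026).

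Consistency leaves two questions open. It does not say why one should prefer the marginal likelihood to any other consistent criterion. Nor does it say whether a model that receives probability 0.8 is true 80% of the time. The latter is automatic for a genuine likelihood (Dawid 1982), but the ETEL is not the density of the data.

We answer both questions for smooth models of fixed dimension. The encompassing model is assumed correct and strongly identified. The priors and the information matrix are assumed Lipschitz in the parameter.

1. There is an explicit minimax bound $\mathcal R_n$ on the prior-averaged probability of a wrong selection. With more than three moments, the ETEL rule attains it up to a factor $1+O(n^{-\epsilon})$ (Theorems 3.1 and 3.2).
2. Under the same conditions the model probabilities are calibrated. To first order, they put the least mass on false models among all uniformly calibrated procedures. This comparison holds for each data generating mechanism, and not only in the worst case (Theorem 3.3).
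3. The exponent three cannot be lowered (Theorem 3.4). A trimmed version needs only more than two moments.
4. For one doubtful restriction, under conditions that permit an Edgeworth expansion, ETEL and EL attain the local bound up to a factor $1+O(\log n/n)$. Continuously updated GMM and exponential tilting are strictly worse along every smooth path, unless a skewness coefficient vanishes (Theorem 4.1).

The closest earlier work is parametric. The rate $\sqrt{\log n/n}$ for the Bayes risk of a point null hypothesis, and its link with moderate deviations, go back to Rubin and Sethuraman (1965) and Johnson and Truax (1974). Ermakov (2003) gives sharp lower bounds for inference in the moderate deviation zone. For moment models, Kitamura (2001), Kitamura, Santos and Shaikh (2012) and Otsu (2011) study error probabilities on the logarithmic scale, which does not detect the constant in $\mathcal R_n$. Our lower bound uses least favorable submodels in the sense of Stein (1956).

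The validity of EL posteriors for a parameter is studied by Lazar (2003), following Monahan and Boos (1992), and by Sueishi (2024). A Bernstein–von Mises theorem does not imply calibration of model probabilities, because the samples in which the choice is in doubt have vanishing probability. The idea of reading a Bayes factor as the likelihood ratio of a test statistic is found in Johnson (2005). The mechanism behind Theorem 4.1 is the known near-symmetry of the signed root of the EL ratio (DiCiccio and Romano 1989).

Section 2 describes the setting. Section 3 gives the bound and the calibration results, and Section 4 gives the second-order comparison. Section 5 concludes. All proofs are in the Appendix.

## 2 Setting

Let $\Psi\subset\mathbb R^k$ be a compact box with nonempty interior, and let $g(x,\psi)\in\mathbb R^d$ with $d\ge k$. The encompassing model is $E^P[g(X,\psi)]=0$.

A nonempty set $D$ of coordinates of $\psi$ is in doubt. For each $j\in D$, zero is interior to the $j$th side of $\Psi$. Model $S\subseteq D$ has parameter space
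$$\Psi_S=\{\psi\in\Psi:\psi_j=0\text{ for }j\in D\setminus S\},$$
of dimension $k_S$. In the augmented form of CSS, $\psi=(\theta,v)$. A doubtful coordinate of $v$ is a possibly invalid restriction, and a doubtful coordinate of $\theta$ is a possibly redundant parameter. We write $S+j$ and $S-j$ for the addition and removal of an index, and call $S$ and $S+j$ *neighbors*.

**Example 1 (Instrument validity).** Let $e(\theta)=y_1-\theta y_2$. With a trusted instrument $z_1$ and a doubtful instrument $z_2$, take
$$g=\big(z_1e(\theta),\ z_2e(\theta)-v\big)'.$$
The two models are $v=0$ and $v$ free.

### 2.1 Prior-posterior analysis

Let $p_i(\psi)$ maximize entropy over probability vectors subject to $\sum_ip_ig(x_i,\psi)=0$. The log ETEL ratio is
$$\ell(\psi)=\sum_{i=1}^n\log\{np_i(\psi)\}.$$
We set $\ell=-\infty$ if the origin is not interior to the convex hull of the $g(x_i,\psi)$.

Let $\pi_S$ be the prior density on $\Psi_S$ multiplied by the prior probability of $S$. Define
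$$m_S=\int_{\Psi_S}e^{\ell(\psi)}\pi_S(\psi)\,d\psi,\qquad q_S=\frac{m_S}{\sum_{S'}m_{S'}},\qquad \hat S\in\arg\max_S q_S .$$
An integral over a single point means evaluation. With equal model probabilities, $\hat S$ is the rule of CSS.

**Assumption 1.** Each $\pi_S$ is positive and Lipschitz on $\Psi_S$.

**Assumption 2.** The function $g$ is twice continuously differentiable in $\psi$. A function $F(x)\ge1$ bounds the norms of $g$ and of these derivatives on $\Psi$.

The *trimmed* procedure replaces $g(x_i,\cdot)$ by zero whenever $F(x_i)>n^\rho$, for a fixed $\rho<1/2$.

### 2.2 Data generating mechanisms

For $\alpha>2$ and $B<\infty$, let $\mathcal P(\alpha,B)$ be the set of distributions $P$ with the following properties.

- $E^PF^\alpha\le B$.
- There is a $\psi(P)\in\Psi$ with $E^Pg(X,\psi(P))=0$, and $|E^Pg(X,\psi)|\ge|\psi-\psi(P)|/B$ on $\Psi$.
- At $\psi(P)$, the matrices $\Delta=E^P[gg']$ and $\Gamma=E^P[\partial g/\partial\psi']$ have smallest singular value at least $1/B$.

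The information matrix is $\mathcal I_P=\Gamma'\Delta^{-1}\Gamma$.

A *design* is a measurable family $(P_\psi)_{\psi\in\Psi}$ with $\psi(P_\psi)=\psi$. The true model $M$ and the parameter $\psi$ are drawn from the prior, and the sample is then i.i.d. from $P_\psi$. We write $\mathbb P$ and $\mathbb E$ for this joint law. The analyst knows the prior but not the design.

**Assumption 3.** There is a design with values in $\mathcal P(\alpha,B)$, called the reference design, for which $\mathcal I(\psi):=\mathcal I_{P_\psi}$ is Lipschitz on $\Psi$.

Nothing else about $P_\psi$ need be continuous in $\psi$. In particular, the shape of the distribution may change from one model to the next.

Let $\mathcal N_n$ be the class of all designs with values in $\mathcal P(\alpha,2B)$ whose information matrix is everywhere within $n^{-1/5}$ of $\mathcal I(\psi)$.

**Notation.** The standard normal density and upper tail are $\phi$ and $\bar\Phi$. The block of $\mathcal I$ for the free coordinates of model $S$ is $\mathcal I_S$. For a function $f$ of a probability vector, $\|f\|$ is the sum of its supremum norm and its Lipschitz constant.

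## 3 Efficient Model Selection

### 3.1 Basic idea

Almost all errors confuse two neighbors $S$ and $S+j$. For $\psi\in\Psi_S$, put
$$\sigma^2=\big(\mathcal I_{S+j}(\psi)^{-1}\big)_{jj},\qquad \omega=\log\frac{\sqrt{2\pi}\,\sigma\,\pi_{S+j}(\psi)}{\pi_S(\psi)},\qquad c_n=\sqrt{\log n-2\omega}.$$
Thus $\sigma^2$ is Chamberlain's variance bound for $\psi_j$ in the larger model.

Heuristically, the efficient $t$-statistic for $\psi_j$ has weighted density $\pi_S\phi(y)$ under $S$. Under $S+j$ it has the flat weighted density $\sigma\pi_{S+j}/\sqrt n$. The overlap of the two is
$$\mathcal R_n^{S,j}(\psi)=\int_{\mathbb R}\min\Big\{\pi_S\phi(y),\frac{\sigma\pi_{S+j}}{\sqrt n}\Big\}dy=\frac{2\sigma\pi_{S+j}}{\sqrt n}\Big(c_n+\frac{\bar\Phi(c_n)}{\phi(c_n)}\Big).\tag{3.1}$$
Summing over neighbors gives
$$\mathcal R_n=\sum_{S}\sum_{j\in D\setminus S}\int_{\Psi_S}\mathcal R_n^{S,j}(\psi)\,d\psi\ \sim\ 2\sqrt{\frac{\log n}{n}}\sum_{S}\sum_{j\in D\setminus S}\int_{\Psi_S}\sigma\,\pi_{S+j}\,d\psi.\tag{3.2}$$

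### 3.2 The bound and its attainment

**Theorem 3.1 (Efficiency bound).** Let Assumptions 1–3 hold with $\alpha>2$. There are $\epsilon,C>0$ such that, for all large $n$, some design in $\mathcal N_n$ satisfies
$$\mathbb P(\tilde S\ne M)\ge(1-Cn^{-\epsilon})\,\mathcal R_n$$
for every selection rule $\tilde S$. This includes randomized rules and rules that know the design.

**Theorem 3.2 (Attainment).** Let Assumptions 1–3 hold. Suppose either that $\alpha>3$, or that $\alpha>2$ and the procedure is trimmed with $1/\alpha\le\rho<1/2$. Then, for some $\epsilon>0$,
$$\sup_{\mathcal N_n}\left|\frac{\mathbb P(\hat S\ne M)}{\mathcal R_n}-1\right|=O(n^{-\epsilon}).$$

Hence $\hat S$ is minimax over $\mathcal N_n$ up to a factor $1+O(n^{-\epsilon})$. The polynomial precision matters, because the next term in (3.2) is smaller than the first by only a factor of order $\log n$. No exponential moments are needed, nor any high-level identifiability condition on $\ell$.

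**Example 1 (continued).** Here $\sigma^2=E[(z_2-\gamma z_1)^2e(\theta)^2]$, where $\gamma=E[z_2y_2]/E[z_1y_2]$. The minimax probability of misjudging the instrument is asymptotic to
$$2\sqrt{\log n/n}\int\sigma(\theta)\pi_1(\theta,0)\,d\theta,$$
where $\pi_1$ is the weighted prior of the model with $v$ free.

### 3.3 Calibration

A *report* $r$ maps the sample to a probability vector over the models. Following Kakade and Foster (2008), we measure its calibration error with Lipschitz test functions:
$$\mathrm{Cal}_n(r)=\sup_{\mathcal N_n}\ \max_S\ \sup_{\|f\|\le1}\big|\mathbb E[(1\{M=S\}-r_S)f(r)]\big|.$$
The relevant scale is $\mathcal R_n$, since the calibration error of any consistent report tends to zero. Among calibrated reports one wants the sharpest (Gneiting, Balabdaoui and Raftery 2007).

**Theorem 3.3 (Calibration and sharpness).** Under the conditions of Theorem 3.2, the following hold for some $\epsilon>0$.

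(a) $\mathrm{Cal}_n(q)=O(n^{-\epsilon}\mathcal R_n)$.

(b) For each $S$ and each fixed nondegenerate closed interval $J\subset(0,1)$, uniformly over $\mathcal N_n$,
$$\mathbb P(M=S\mid q_S\in J)=\mathbb E[q_S\mid q_S\in J]+O(n^{-\epsilon}).$$

(c) Uniformly over $\mathcal N_n$, $\mathbb E[1-q_M]=(2+o(1))\mathcal R_n$. If a report $r$ has $\mathrm{Cal}_n(r)=o(\mathcal R_n)$, then under the reference design
$$\mathbb E[1-r_M]\ge(2-o(1))\mathcal R_n .$$

Any design with values in $\mathcal P(\alpha,B)$ and information $\mathcal I(\cdot)$ can serve as the reference design. So (c) holds at each of them, however favorable it is. Calibration plays the role here that regularity plays in estimation: it rules out superefficiency.

### 3.4 The role of the third moment

The moment condition in Assumption 2(d) of CSS is $\alpha>2$. This is not enough for efficiency.

**Theorem 3.4.** Let $g(x,\psi)=x-\psi$, $\Psi=[-1,1]$ and $D=\{1\}$, and let Assumption 1 hold. Let $P_\psi$ be the Student distribution with location $\psi$ and $\nu\in(2,3)$ degrees of freedom. Assumptions 2 and 3 then hold for every $\alpha\in(2,\nu)$. Yet for large $n$ the untrimmed rule satisfies
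$$\mathbb P(\hat S\ne M)\ge C^{-1}n^{1-\nu/2}(\log n)^{-2\nu}.$$

This exceeds $\mathcal R_n$ by a power of $n$. The cause is that exponential tilting gives one large observation an exponentially small weight, and that weight enters the likelihood. A single outlier can therefore make the rule reject a valid restriction.

## 4 Second-Order Comparison

To see what distinguishes ETEL from its competitors, replace $\ell$ by a generalized EL criterion
$$\ell(\psi)=-\sup_\lambda\sum_{i=1}^n\chi\big(\lambda'g(x_i,\psi)\big),\qquad\chi(u)=u-\tfrac12u^2+\beta u^3+O(u^4).\tag{4.1}$$
Here $\chi$ is concave, may take the value $-\infty$, and is four times continuously differentiable near zero. The leading cases are:

- continuously updated GMM, with $\chi(u)=u-u^2/2$ and $\beta=0$;
- exponential tilting, with $\chi(u)=1-e^{-u}$ and $\beta=1/6$;
- EL, with $\chi(u)=\log(1+u)$ and $\beta=1/3$.

ETEL is not of the form (4.1). We assign it $\beta=1/3$, in view of Lemma C.1.

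Let $\psi=(\theta,v)$ with a single doubtful coordinate $v$, and label the two models $0$ and $1$. A *path* is a family $(P_t)_{|t|\le t_0}$ in $\mathcal P(\alpha,B)$ with $\psi(P_t)=(\theta(t),t)$, such that $\psi_0=\psi(P_0)$ is interior to $\Psi$. The local risk of a rule along the path is
$$R_n(\tilde S)=\pi_0(\psi_0)\,P_0^n(\tilde S=1)+\int_{-t_0}^{t_0}\pi_1(\psi(P_t))\,P_t^n(\tilde S=0)\,dt .$$
If $\theta(t)\equiv\theta_0$ and $t$ covers the range of $v$, the integral of $R_n$ over $\theta_0$ is the error probability of Section 3.

**Assumption 4.**

(a) The functions $\pi_0$, $\pi_1$ and $\theta(\cdot)$ are $C^2$. The function $g$ is $C^3$ in $\psi$, and $F$ also bounds its third derivatives.

(b) $\sup_tE^{P_t}F^s<\infty$ for every $s$. The $P_t$-expectation of each polynomial in the entries of $g,\partial g,\partial^2g$ at $\psi_0$ is $C^3$ in $t$.

(c) Let $\xi(x)$ be a maximal affinely independent set of functions among the entries of $g,\partial g,gg'$ at $\psi_0$. Then $|E^{P_t}e^{is'\xi}|$ is bounded away from one for $|s|\ge1$ and $t$ in a neighborhood of zero.

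Let $\mathcal R_n^0$, $\sigma$ and $\omega$ be the quantities of Section 3.1 at $P_0$, with $\mathcal R_n^0$ given by (3.1). The standardized efficient influence function of $v$ and its skewness are
$$\zeta(x)=-\sigma^{-1}e_k'\mathcal I^{-1}\Gamma'\Delta^{-1}g(x,\psi_0),\qquad\kappa=E^{P_0}\zeta^3,$$
where $e_k$ is the $k$th unit vector.

**Theorem 4.1 (Second-order efficiency).** Let Assumptions 1, 2 and 4 hold.

(a) There is a path through $P_0$ that satisfies Assumption 4, possibly with larger $B$ and smaller $t_0$, along which
$$\inf_{\tilde S}R_n(\tilde S)=\mathcal R_n^0\{1+O(\log n/n)\}.$$

(b) Along every path that satisfies Assumption 4, the marginal likelihood rule based on ETEL or on (4.1) has
$$R_n(\hat S)=\mathcal R_n^0\Big\{1+\Big(\beta-\frac13\Big)^2\kappa^2\,\frac{\log^2n}{2n}+O\Big(\frac{\log n}{n}\Big)\Big\}.$$

(c) Along every such path, the Schwarz-type rule that selects model 1 when $2(\sup_{\Psi_1}\ell-\sup_{\Psi_0}\ell)>\log n$ has risk
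$$\mathcal R_n^0\Big\{1+\frac{\omega+e^{-\omega}-1+o(1)}{\log n}\Big\}.$$

The resulting ranking does not depend on the path:

| Rule | Relative excess over the bound |
|---|---|
| Schwarz-type criterion | $(\omega+e^{-\omega}-1+o(1))/\log n$ |
| Continuously updated GMM marginal likelihood | $\kappa^2\log^2n/(18n)+O(\log n/n)$ |
| Exponential tilting marginal likelihood | $\kappa^2\log^2n/(72n)+O(\log n/n)$ |
| ETEL or EL marginal likelihood | $O(\log n/n)$ |

For scale, a relative change of order $\log n/n$ in $\mathcal R_n^0$ is the effect of changing the sample size by order $\log n$ observations.

**Example 1 (continued).** Here $\kappa$ is the skewness of $(z_2-\gamma z_1)e(\theta_0)$. If the error is independent of the instruments, $\kappa$ is the product of the skewness of the error and that of $z_2-\gamma z_1$.

## 5 Conclusion

In smooth, strongly identified models with more than three moments, the ETEL marginal likelihood is an efficient selector and its model probabilities are calibrated. Under the stronger conditions of Section 4, it shares with EL a second-order advantage over continuously updated GMM.

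Several cases are not covered. The results assume a correct encompassing model of fixed dimension. The second-order theorem concerns two models only, and it does not identify the constant in the $O(\log n/n)$ term. The untrimmed rule at $\alpha=3$ is left open.

## Appendix

Throughout, $L=\sqrt{\log n}$, $\delta_n=L^2/\sqrt n$ and $|h|_{\mathcal I}^2=h'\mathcal Ih$. The constants $C$ and $\epsilon>0$ may change from line to line. They are uniform over the distributions considered, and powers of $L$ are absorbed into $n^{-\epsilon}$.

For neighbors $S,S+j$ and $\psi\in\Psi_S$, put $\Lambda(y)=(y^2-c_n^2)/2$. Then
$$\pi_S\,\phi(y)\,e^{\Lambda(y)}=\sigma\pi_{S+j}/\sqrt n.\tag{A.0}$$
Let $b=\sigma^{-2}\mathcal I_{S+j}^{-1}e_j$, padded with zeros. Then $b_j=1$ and $|\sigma b|_{\mathcal I}=1$. Also $b'\mathcal Ih=h_j/\sigma^2$ for every $h$ in the span of $\Psi_{S+j}$.

## A Proofs for Section 3

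### A.1 Proof of Theorem 3.1

*Construction.* Fix $K>1+\sup|b|$. Let $A_S$ be the set of $\psi_0\in\Psi_S$ that are more than $K\delta_n$ from $\partial\Psi$ and have $|\psi_{0i}|>K\delta_n$ for all $i\in S$. Its complement in $\Psi_S$ has volume $O(\delta_n)$.

For $j\in D\setminus S$, consider the points
$$\psi_t=\psi_0+tb(\psi_0),\qquad\psi_0\in A_S,\quad0<|t|\le\delta_n .$$
Since $b$ is Lipschitz and $b_j=1$, this parametrization is injective and has Jacobian $1+O(\delta_n)$. Call its image $H_{S,j}\subset\Psi_{S+j}$. All the sets $H_{S,j}$ and $A_S$ are pairwise disjoint.

Let $P=P_{\psi_0}$ come from the reference design, with expectation $E$. Let $\tilde g$ be $g(X,\psi_0)1\{F\le n^{1/4}\}$ minus its mean. At $\psi_t$, replace the reference distribution by $Q_t=(1+a_t'\tilde g)P$, where
$$a_t=-\big(E[g(X,\psi_t)\tilde g']\big)^{-1}Eg(X,\psi_t)=-t\Delta^{-1}\Gamma b+O(|t|n^{-\epsilon}).$$
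Then $E^{Q_t}g(X,\psi_t)=0$ and $|a_t'\tilde g|\le CL^2n^{-1/4}$. So $Q_t$ is a probability measure. It satisfies the moment and singular value bounds with $2B$, and its information matrix is within $O(L^2n^{-1/4})$ of $\mathcal I(\psi_t)$.

It remains to check identification. We have
$$E^{Q_t}g(X,\psi)=Eg(X,\psi)-Eg(X,\psi_t)+o(|\psi-\psi_t|),$$
uniformly in $\psi$. The difference on the right has norm at least $(B^{-1}-o(1))|\psi-\psi_t|$. For $|\psi-\psi_t|\le\delta_n^{1/2}$ this follows from the bound on $\Gamma$. For other $\psi$ it follows from identification at $\psi_0$. Thus, for large $n$, modifying the design on any collection of the sets $H_{S,j}$ gives a member of $\mathcal N_n$.

*A testing inequality.* Put $Y=-\sigma b'\Gamma'\Delta^{-1}n^{-1/2}\sum_i\tilde g_i$. By Bernstein's inequality, with $P^n$-probability $1-O(n^{-3})$,
$$\Big|\sum_i\tilde g_i\Big|\le CL\sqrt n,\qquad \frac1n\sum_i\tilde g_i\tilde g_i'=\Delta+O(n^{-\epsilon}).$$
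On this event, with $\tau=\sqrt n\,t/\sigma$,
$$\log\frac{dQ_t^n}{dP^n}=\tau Y-\frac{\tau^2}2+O(n^{-\epsilon}).$$
Therefore
$$\int_{|t|\le\delta_n}\pi_{S+j}(\psi_t)\frac{dQ_t^n}{dP^n}\,dt=(1+O(n^{-\epsilon}))\,\pi_S(\psi_0)\,e^{\Lambda(Y)}.$$

Fix $\eta\in(0,1]$, and let $T$ be any $[0,1]$-valued statistic. Then
$$\begin{aligned}\eta\pi_SE^{P^n}T+\int_{|t|\le\delta_n}\pi_{S+j}(\psi_t)E^{Q_t^n}(1-T)\,dt&\ge(1-Cn^{-\epsilon})\,\pi_SE^{P^n}\min\{\eta,e^{\Lambda(Y)}\}-Cn^{-3}\\&\ge\int\min\Big\{\eta\pi_S\phi(y),\frac{\sigma\pi_{S+j}}{\sqrt n}\Big\}dy-Cn^{-1/2-\epsilon}.\end{aligned}\tag{A.1}$$
The last step uses Lemma C.3 and (A.0).

*Conclusion.* Modify the design on every $H_{S,j}$. The events
$$\{\psi\in A_S,\ \tilde S=S+j\}\quad\text{and}\quad\{\psi\in H_{S,j},\ \tilde S\ne S+j\}$$
are disjoint as $(S,j)$ varies, and each implies an error. Apply (A.1) with $\eta=1$, taking $T$ to be the conditional probability of selecting $S+j$. Integrate over $A_S$ and sum over $(S,j)$. $\square$

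### A.2 The joint law of the true model and the posterior

For neighbors $S,S+j$, let $q(y)$ be the probability vector supported on these two models with log odds $\Lambda(y)$ in favor of $S+j$. Define
$$\mathcal J_{S,j}(f)=\int_{\Psi_S}\frac{\sigma\pi_{S+j}}{\sqrt n}\int_{\mathbb R}\frac{f(q(y))}{1+e^{\Lambda(y)}}\,dy\,d\psi .$$

**Proposition A.1.** Under the conditions of Theorem 3.2, for $S'\ne S$ and uniformly over $\mathcal N_n$,
$$\mathbb E[q_{S'}f(q);\,M=S]=O(\|f\|n^{-1/2-\epsilon})+\begin{cases}\mathcal J_{S,j}(f)&\text{if }S'=S+j,\\ \mathcal J_{S',j}(f)&\text{if }S=S'+j,\\ 0&\text{otherwise.}\end{cases}$$

The main term is symmetric in $S$ and $S'$, as it would be for an exact posterior.

*Proof.* If $\alpha>3$, choose $\rho\in(3/(2\alpha),1/2)$. Trimming then has an effect with probability at most $2Bn^{1-\rho\alpha}=O(n^{-1/2-\epsilon})$. So it suffices to treat the trimmed procedure.

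Take $\|f\|\le1$. Condition on $M=S$ and on the true value $\psi_*$, and work on the event of Lemma C.2. In that lemma we may replace $\mathcal I_P$ by $\mathcal I(\psi_*)$ in the norm. The lemma gives, for every $S'$,
$$e^{-\ell_*}m_S\ge C^{-1}n^{-k_S/2}e^{-C|Z|^2},\qquad e^{-\ell_*}m_{S'}\le Cn^{-k_{S'}/2}.\tag{A.2}$$
If $S'$ omits a coordinate with $|\psi_{*j}|>\delta_n$, then $m_{S'}\le e^{-L^4/C}$. Terms of this size change $q$ by $O(n^{-3})$, and we omit them.

If $\psi_*$ is more than $\delta_n$ from $\partial\Psi$, Gaussian integration gives, up to such terms,
$$e^{-\ell_*}m_{S'}=(1+O(n^{-\epsilon}))\,\pi_{S'}\,(2\pi/n)^{k_{S'}/2}(\det\mathcal I_{S'})^{-1/2}e^{-d_{S'}^2/2}.\tag{A.3}$$
Here $d_{S'}$ is the $\mathcal I$-distance from $\sqrt n\psi_*+Z$ to the span of $\Psi_{S'}$. The density $\pi_{S'}$ is evaluated at the coordinate projection of $\psi_*$.

Call $\psi_*$ *near the boundary* if it is within $\delta_n$ of $\partial\Psi$. Call $j\in S$ *small* if $|\psi_{*j}|\le\delta_n$. Points with two small coordinates, or with one small coordinate and near the boundary, have prior mass $O(\delta_n^2)$ and are negligible. Three cases remain. In the first two we use that $P(|Z|>\eta L)=O(n^{-\epsilon})$ for each fixed $\eta>0$, by Lemma C.3.

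*Case 1: near the boundary, with no small coordinate.* Only supersets of $S$ compete. For small $\eta$, (A.2) gives $1-q_S=O(n^{-\epsilon})$ when $|Z|\le\eta L$. These points have prior mass $O(\delta_n)$, so they contribute $O(n^{-1/2-\epsilon})$.

*Case 2: not near the boundary, with exactly one small coordinate $j$.* Let $|Z|\le\eta L$. We first show that models other than $S$ and $S-j$ have total probability $O(n^{-\epsilon})$. For strict supersets of $S$ this follows from (A.2).

Every other competitor has $S'\supsetneq S-j$ and $j\notin S'$, so that $k_{S'}\ge k_S$. Fix $\eta'>\eta$. By (A.3),
$$\frac{m_{S'}}{m_{S-j}}\le Cn^{-1/2+C(\eta+\eta')^2}\quad\text{if }\sqrt n|\psi_{*j}|\le\eta'L,$$
and otherwise
$$\frac{m_{S'}}{m_S}\le Cn^{-(\eta'-\eta)^2/C+C\eta^2}.$$
Choose $\eta'$ small and then $\eta$ much smaller. Both bounds are then $O(n^{-\epsilon})$.

Now evaluate $\sigma$, $b$ and $\Lambda$ for the pair $(S-j,S)$ at the projection of $\psi_*$ on $\Psi_{S-j}$. Put $\tau=\sqrt n\psi_{*j}/\sigma$ and $Y=\sigma b'\mathcal IZ$. Pythagoras' theorem, the identity $\det\mathcal I_{S-j}/\det\mathcal I_S=\sigma^2$ and (A.3) give
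$$\log(m_S/m_{S-j})=\Lambda(\tau+Y)+O(n^{-\epsilon}).\tag{A.4}$$

The function $y\mapsto f(q(y))/(1+e^{\Lambda(y)})$ has uniformly bounded variation. By Lemma C.3, we may replace $Y$ by a standard normal variable at a cost $O(n^{-\epsilon})$. Integration over $|\psi_{*j}|\le\delta_n$ then turns the law of $\tau+Y$ into $\sigma/\sqrt n$ times Lebesgue measure, with a negligible truncation error.

Up to $O(n^{-1/2-\epsilon})$, this case therefore contributes $\mathcal J_{S-j,j}(f)$ if $S'=S-j$, and nothing otherwise.

*Case 3: not near the boundary, with no small coordinate.* Again only supersets of $S$ compete. Put $V_{S'}=\min\{1,m_{S'}/m_S\}$, so that $q_{S'}\le V_{S'}$. Lemma C.3 and a finite net of directions give
$$E\big[e^{s|Z|_{\mathcal I}^2/2};\,|Z|\le CL\big]=O(1)\quad\text{for each }s<1.\tag{A.5}$$
If $|S'\setminus S|\ge2$, then (A.3) gives $V_{S'}\le C(n^{-1}e^{|Z|_{\mathcal I}^2/2})^{3/4}$. Hence $EV_{S'}=O(n^{-3/4})$.

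For $j\in D\setminus S$, as in (A.4),
$$\log(m_{S+j}/m_S)=\Lambda(Y_j)+O(n^{-\epsilon}),\qquad Y_j=\sigma b'\mathcal IZ .$$
The unit vector $\sigma b$ for $j$ has $j$th coordinate $\sigma\ge1/C$. The corresponding vector for $i\ne j$ has $j$th coordinate zero. So their $\mathcal I$-inner product is at most some $\gamma<1$ in absolute value, and
$$Y_i^2+Y_j^2\le(1+\gamma)|Z|_{\mathcal I}^2 .$$
Choose $s$ with $1/2<s<1/(1+\gamma)$. The inequality $\min\{1,x\}\le x^s$ and (A.5) give
$$E[V_{S+i}V_{S+j}]=O(n^{-s}).$$

Conditioning the vector $q$ on the pair $\{S,S+j\}$ changes $q_{S+j}f(q)$ by at most
$$CV_{S+j}\sum_{S''\ne S,S+j}V_{S''},$$
whose expectation is $O(n^{-1/2-\epsilon})$. The error in the log odds changes it by at most $Cn^{-\epsilon}\min\{1,e^{\Lambda(Y_j)}\}$, whose expectation is of the same order.

We are left with $Eu(Y_j)$, where
$$u(y)=\frac{f(q(y))\,e^{\Lambda(y)}}{1+e^{\Lambda(y)}}.$$
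Lemma C.3 replaces $Y_j$ by a standard normal variable. By (A.0), integration against $\pi_S$ then gives $\mathcal J_{S,j}(f)+O(n^{-1/2-\epsilon})$.

In Cases 2 and 3, the excluded values of $\psi$ contribute only $O(\delta_nL/\sqrt n)$ to $\mathcal J$. This completes the proof. $\square$

### A.3 Proof of Theorem 3.2

Let $\epsilon$ be as in Proposition A.1. Choose piecewise linear functions
$$w^-(x)\le1\{x>0\}\le1\{x\ge0\}\le w^+(x)$$
that rise from 0 to 1 with slope $n^{\epsilon/2}$ next to the origin. Put
$$f^\pm(q)=\frac{w^\pm(\max_{S'\ne S}q_{S'}-q_S)}{1-q_S}.$$
The numerator vanishes for $q_S>2/3$, so $\|f^\pm\|=O(n^{\epsilon/2})$. The two sums $\sum_{S'\ne S}q_{S'}f^\pm(q)$ bracket $1\{\hat S\ne S\}$.

Apply the proposition and sum over $S$. Replacing $w^\pm$ by the indicator in the main terms costs $O(n^{-1/2-\epsilon/2})$. Each pair of neighbors appears twice, and its inner integral becomes
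$$\int\frac{(1+e^{-\Lambda})1\{\Lambda>0\}+(1+e^{\Lambda})1\{\Lambda<0\}}{1+e^\Lambda}\,dy=\int\min\{1,e^{-\Lambda}\}\,dy .$$
By (A.0), the total is $\mathcal R_n+O(n^{-1/2-\epsilon/2})$. $\square$

### A.4 Proof of Theorem 3.3

(a) We have
$$\mathbb E[(1\{M=S\}-q_S)f(q)]=\sum_{S'\ne S}\big\{\mathbb E[q_{S'}f(q);M=S]-\mathbb E[q_Sf(q);M=S']\big\}.$$
The main terms in Proposition A.1 cancel.

(b) Let $w$ be Lipschitz and supported in a fixed compact subset of $(0,1)$. Then
$$\mathbb Ew(q_S)=\sum_{S'\ne S}\Big\{\mathbb E\Big[q_{S'}\frac{w(q_S)}{1-q_S};M=S\Big]+\mathbb E\Big[q_S\frac{w(q_S)}{q_S};M=S'\Big]\Big\}.$$
By the proposition, this equals $\int w\,p_n+O(\|w\|n^{-1/2-\epsilon})$ for a density $p_n$. On compact subsets of $(0,1)$, $p_n$ is of exact order $1/(L\sqrt n)$, because $|\Lambda'(y)|\asymp L$ where $\Lambda$ is bounded.

Bracket $1_J$ by functions with slope $n^{\epsilon/2}$. This shows that $\mathbb P(q_S\in J)\asymp1/(L\sqrt n)$. Together with (a), it also shows that
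$$\mathbb E[1\{M=S\}-q_S;\,q_S\in J]=O(n^{-1/2-\epsilon/2}).$$
Dividing gives (b).

(c) Take $f=1$ in the proposition. Since $\int(1+e^\Lambda)^{-1}dy\sim2L$, the first claim follows.

For the second claim, let $N=2^{|D|}$ and fix a small $u>0$. Choose a Lipschitz $w$ with $1\{x\le u\}\le w(x)\le1\{x\le2u\}$. Calibration with $f(r)=w(r_S)/(1-r_S)$ gives
$$\mathbb E[w(r_S);M=S]=\mathbb E\Big[\frac{r_Sw(r_S)}{1-r_S};M\ne S\Big]+o(\mathcal R_n),\tag{A.6}$$
uniformly over $\mathcal N_n$.

The expectation on the right does not involve the distributions of model $S$. So the left side changes by only $o(\mathcal R_n)$ if the reference design is modified on the sets $H_{S-j,j}$, $j\in S$.

Apply (A.1) to this modified design with $T=1-w(r_S)\le r_S/u$. For fixed $\eta$, the last integral in (A.1) is asymptotic to the corresponding term (3.1). Summing over $j$ and $S$, we obtain under the reference design
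$$\mathbb Ew(r_M)+\frac\eta u\,\mathbb E[1-r_M]\ge(1-o(1))\mathcal R_n.\tag{A.7}$$

Next write
$$1-r_M=\sum_{S\ne M}r_Sw(r_S)+\sum_{S\ne M}r_S\{1-w(r_S)\}.$$
By (A.6), the first sum has expectation at least $(1-2u)\mathbb Ew(r_M)-o(\mathcal R_n)$. The second sum is at least $(1-2Nu)w(r_M)$. Hence
$$\mathbb E[1-r_M]\ge\{2-2(N+1)u\}\,\mathbb Ew(r_M)-o(\mathcal R_n).$$
Combine this with (A.7). Let $n\to\infty$, then $\eta\to0$, and then $u\to0$. $\square$

### A.5 Proof of Theorem 3.4

The assumptions hold with $F=|x|+1$ and constant information.

Let $\psi=0$ and $H=\sqrt nL^4$. Consider the event
$$x_1\in[H,2H],\qquad\sqrt n\le\sum_{i>1}x_i\le2\sqrt n,\qquad n\le\sum_{i>1}x_i^2\le Cn .$$
Its probability is at least $H^{-\nu}/C$. The $n$ events obtained by moving the large observation are disjoint. It suffices to show that the rule errs on this event.

At $\psi=0$, the weights are proportional to $e^{\hat\lambda x_i}$, where $\sum_ix_ie^{\hat\lambda x_i}=0$. If there is no root, then $m_\emptyset=0$. Otherwise, for a small fixed $\eta>0$,
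$$\sum_ix_ie^{-\eta x_i/\sqrt n}\ge\sqrt n-C\eta\sqrt n>0,$$
so $\hat\lambda<-\eta/\sqrt n$.

Moreover,
$$-\ell(0)=n\log\Big\{\frac1n\sum_ie^{\hat\lambda(x_i-\bar x)}\Big\}.$$
The right side is convex in $\hat\lambda$ and minimal at zero. Put $u_i=-\eta(x_i-\bar x)/\sqrt n$. Then $\sum_ie^{u_i}\ge\sum_{i>1}(1+u_i)=n-1+|u_1|$, and so
$$-\ell(0)\ge n\log\{1+(|u_1|-1)/n\}\ge L^4/C .$$

On the other hand, $\ell(\psi)\ge-1$ for $|\psi-\bar x|\le1/n$. This follows from Lemma C.1(b) after rescaling the $g_i$ to have mean square one. Thus $m_{\{1\}}\ge1/(Cn)>m_\emptyset$ for large $n$. $\square$

## B Proof of Theorem 4.1

Write $E$ for expectation under $P_0$, and put $g_0=g(X,\psi_0)$ and $\tau=\sqrt n\,t/\sigma$. By Assumption 4(b), trimming has an effect with probability $O(n^{-3})$, so Lemma C.2 applies to the untrimmed criteria.

That lemma shows that, for $K$ large and $|\tau|>KL$, each rule in (b) and (c) selects model 0 with probability $O(n^{-3})$. Fix such a $K\ge6$; it is enlarged in Step 3. Define the mixture
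$$\mu=\int_{|\tau|\le KL}\frac{\pi_1(\psi(P_t))}{\pi_1(\psi_0)}\,P_t^n\,d\tau .$$

*Step 1: a least favorable path.* We use a standard bounded tilt (van der Vaart 1998, Chapter 25). The map
$$(a,t)\mapsto E[\{1+\tanh(a'g_0)\}\,g(X,\psi_0+tb)]$$
is $C^3$ and vanishes at the origin, where its derivative in $a$ is $\Delta$. It therefore has a $C^3$ curve of zeros $a(t)$, with $\dot a(0)=-\Delta^{-1}\Gamma b$.

Let $P_t^*$ have $P_0$-density proportional to $1+\tanh(a(t)'g_0)$. This density is bounded and equals $1+O(|t|F)$. Hence the path satisfies Assumption 4 for small $t_0$; identification is checked as in Section A.1. Its score at zero is $\zeta/\sigma$.

Let $\mu_*$ be the mixture for this path, and put
$$\Lambda_*=\log\Big\{\frac{\sigma\pi_1(\psi_0)}{\sqrt n\,\pi_0(\psi_0)}\,\frac{d\mu_*}{dP_0^n}\Big\}.$$
Along this path, a rule that selects model 1 with conditional probability $T$ satisfies
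$$\frac{\sqrt n}{\sigma\pi_1(\psi_0)}R_n\ge\int\big(Te^{-\Lambda_*}+1-T\big)\,d\mu_*.\tag{B.1}$$
For the rules in (b), equality holds up to $O(n^{-2})$.

*Step 2: expansion of the log odds.* Let $W=\sqrt n(\bar\xi-E\xi)$. Let $G$, $W_\Gamma$, $W_\Delta$ and $Y$ be the analogous normalized means of $g$, $\partial g$, $gg'$ and $\zeta$ at $\psi_0$. All four are linear functions of $W$.

Let $|\tau|\le KL$. By truncation and Bernstein's inequality, the following hold with $P_t^n$-probability $1-O(n^{-3})$. The sample mean of $F^4$ is bounded. The sample means of $\xi$, of $\partial^2g$ and of triple products of $g$ at $\psi_0$ are within $O(L/\sqrt n)$ of their $P_0$-expectations.

Put $\lambda=\Delta^{-1}(G+\Gamma h)$. For $|h|=O(L)$, Lemma C.1(b) and Taylor's theorem give
$$\ell(\psi_0+h/\sqrt n)=-\tfrac12\lambda'\Delta\lambda-n^{-1/2}U(W,h)+O(L^4/n),$$
where $U$ is the cubic form
$$U(W,h)=\lambda'\big\{W_\Gamma h+\tfrac12E\partial^2g[h,h]\big\}-\tfrac12\lambda'\big\{W_\Delta+E\partial(gg')[h]\big\}\lambda+\beta E(\lambda'g_0)^3 .$$
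By Lemma C.2, values of $|h|$ beyond a large multiple of $L$ contribute a fraction $O(n^{-3})$ to each marginal likelihood.

Let $h_0(W)$ and $h_1(W)$ minimize $\lambda'\Delta\lambda$ in the two models. Both are linear in $W$, and the two minima differ by $Y^2$. On the range of integration,
$$|U(W,h_i+x)-U(W,h_i)|\le CL^2|x| .$$
Expand the exponential of $n^{-1/2}$ times this difference to first order, expand the log prior, and integrate against the Gaussian density of $x$. The result is
$$\Lambda_\beta:=\log(m_1/m_0)=\Lambda(Y)+n^{-1/2}p_\beta(W)+O(L^4/n).\tag{B.2}$$
Here $p_\beta$ is the sum of a linear form and the cubic form $U(W,h_0)-U(W,h_1)$.

We now expand $\Lambda_*$. Write $a(t)=\lambda_1\tau/\sqrt n+\lambda_2\tau^2/n+O(|t|^3)$, so that $\lambda_1'g_0=\zeta$. We have
$$\log(1+\tanh x)=x-\tfrac12x^2+O(x^4),\qquad E\tanh(a'g_0)=-\tfrac13E(a'g_0)^3+O(|a|^5).$$
The log likelihood ratio of $P_t^*$ to $P_0$ is therefore
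$$\tau Y-\tfrac12\tau^2+n^{-1/2}\big\{\tau^2\lambda_2'(G-\tau\Delta\lambda_1)-\tfrac12\tau^2\lambda_1'W_\Delta\lambda_1+\tfrac13\kappa\tau^3\big\}+O(L^4/n).$$

The same integration shows that $\Lambda_*$ satisfies (B.2) with an odd polynomial $p_*$, provided $|Y|\le(K-3)L$. The cubic part of $p_*$ is the expression in braces at $\tau=Y$. For larger $|Y|$, both $\Lambda_*$ and its approximation exceed $3L^2$, and such values play no role below.

Let $u_*=E[\xi\zeta]$, which is the drift of $W$ per unit of $\tau$ along $P_t^*$. At $W=u_*$ we have
$$Y=1,\qquad G=\Delta\lambda_1=-\sigma\Gamma b,\qquad\lambda_1'W_\Delta\lambda_1=\kappa .$$
In model 1, $h_1=\sigma b$ and $\lambda=0$. In model 0, $h_0=0$ and $\lambda=\lambda_1$. So the cubic parts of $p_\beta$ and $p_*$ at $u_*$ are
$$(\beta-\tfrac12)\kappa\qquad\text{and}\qquad(\tfrac13-\tfrac12)\kappa.\tag{B.3}$$

*Step 3: the miss probability does not depend on the path.* We claim that, uniformly for $0\le x\le2L^2$,
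$$\mu(\Lambda_\beta\le x)=2c(x)+O(L^3/n),\qquad c(x)=\sqrt{c_n^2+2x}.\tag{B.4}$$
The same formula holds with strict inequality, and for $\mu_*(\Lambda_*\le x)$.

Let $Z$ be as in Lemma C.4. With probability $1-O(n^{-3})$ we have $|Z|\le K_0L$, where $K_0$ does not depend on $K$, and
$$W=\tau u+n^{-1/2}\tau^2u_2+Z+O(L^3/n)$$
for fixed vectors $u$ and $u_2$. Differentiating $E^{P_t}g(X,\psi(P_t))=0$ shows that $Y(u)=1$ for every path.

Change variables from $\tau$ to $y=\tau+Y(Z)$. Enlarge $K$ so that $|y|\le3L$ and $|Z|\le K_0L$ imply $|\tau|\le KL$. Then (B.2) becomes
$$\Lambda_\beta=\Lambda(y)+n^{-1/2}\tilde p_\beta(y,Z)+O(L^4/n),\tag{B.5}$$
where $\tilde p_\beta$ is an odd polynomial of degree at most three.

Expand the density of Lemma C.4 and the prior in $t$. The $L^1$ error is $O(L^2/n)$ for each $\tau$. Hence the law of $(y,Z)$ under the mixture is within $O(L^3/n)$ in total variation of
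$$\phi_{V_0}(z)\{1+n^{-1/2}Q(y,z)\}\,dy\,dz,\qquad|y-Y(z)|\le KL.\tag{B.6}$$
Here $Q$ is an odd polynomial that is affine in $y$.

Fix $|z|\le K_0L$ and write $c=c(x)$. By (B.5), the event $\{\Lambda_\beta\le x\}$ lies between two intervals in $y$ whose endpoints are
$$\pm c\mp\frac{\tilde p_\beta(\pm c,z)}{c\sqrt n}+O(L^3/n).\tag{B.7}$$
The integral of $1+n^{-1/2}Q$ over either interval is
$$2c-\frac{\tilde p_\beta(c,z)+\tilde p_\beta(-c,z)}{c\sqrt n}+\frac1{\sqrt n}\int_{-c}^cQ(y,z)\,dy+O\Big(\frac{L^3(1+|z|)^3}n\Big).$$
Both terms of order $n^{-1/2}$ are odd in $z$, so they integrate to zero. This proves (B.4). The argument for $\Lambda_*$ is identical.

*Step 4: proof of (a) and (b).* The right side of (B.1) is minimized by $T=1\{\Lambda_*>0\}$. By (B.4), the minimum is
$$\int_0^\infty e^{-x}\mu_*(\Lambda_*\le x)\,dx=2\Big(c_n+\frac{\bar\Phi(c_n)}{\phi(c_n)}\Big)+O(L^3/n).\tag{B.8}$$

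The rule based on $\Lambda_\beta$ exceeds this minimum by the $\mu_*$-integral of $|1-e^{-\Lambda_*}|$ over the samples on which the two rules disagree. Samples on which the expansions of Step 2 fail contribute $O(n^{-2})$. Indeed, they have probability $O(n^{-3})$ under $P_0^n$ and under each component of $\mu_*$. On the remaining samples, disagreement forces $|\Lambda_*|=O(L^3/\sqrt n)$, so (B.5) and (B.6) can be used.

Put $d_\pm=n^{-1/2}(\tilde p_\beta-\tilde p_*)(\pm c_n,z)$. By (B.7), for fixed $z$ the rules disagree on intervals of length $|d_\pm|/c_n$ near $\pm c_n$, up to sets of length $O(L^3/n)$. On these intervals $|\Lambda_*|$ rises from zero with slope $c_n+O(L^2/\sqrt n)$, up to an error $O(L^4/n)$. The excess is therefore
$$\int\frac{d_+^2+d_-^2}{2c_n}\,\phi_{V_0}(z)\,dz+O(L^3/n).$$

By (B.3), the coefficient of $y^3$ in $\tilde p_\beta-\tilde p_*$ is $(\beta-\frac13)\kappa$. Odd powers of $c_n$ cancel in $d_+^2+d_-^2$. So the excess equals
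$$(\beta-\tfrac13)^2\kappa^2c_n^5/n+O(L^3/n).$$
Divide by (B.8) and use $c_n^2=\log n+O(1)$. This proves (b) along $P_t^*$. Taking $\beta=1/3$ and using (B.1) and (B.8) proves (a).

Along any other path, the term $P_0^n(\hat S=1)$ is unchanged. By (B.4) with $x=0$, the other term of the risk changes by $O(L^3n^{-3/2})$, which is $O(\mathcal R_n^0\log n/n)$. This proves (b).

*Step 5: proof of (c).* For $|\tau|\le KL$, Lemma C.2 shows that the statistic equals $(\tau+Y')^2+O(n^{-\epsilon})$ with probability $1-O(n^{-3})$. Here $Y'$ is a normalized sum to which Lemma C.3 applies. The risk is therefore
$$2\pi_0\bar\Phi(L)+\frac{2\sigma\pi_1L}{\sqrt n}+O(n^{-1/2-\epsilon})=\frac{2\sigma\pi_1L}{\sqrt n}\Big\{1+\frac{e^{-\omega}+o(1)}{L^2}\Big\}.$$
By (3.1), $\mathcal R_n^0$ has the same expansion with $1-\omega$ in place of $e^{-\omega}$. $\square$

## C Technical Lemmas

A bar denotes a sample average. The first two lemmas hold for ETEL and for (4.1). The expansion in the first is of the type found in Newey and Smith (2004) and Schennach (2007).

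**Lemma C.1.** Let $g_1,\dots,g_n\in\mathbb R^d$ and $\hat\Delta=\overline{gg'}$.

(a) If $|\lambda|\max_i|g_i|$ is small enough, then $\ell\le-n(\lambda'\bar g-|\lambda|^2\,\overline{|g|^2})$.

(b) Suppose that the eigenvalues of $\hat\Delta$ lie in $[1/C,C]$ and that $\eta=|\bar g|\max_i|g_i|$ is small enough. Put $\lambda_0=\hat\Delta^{-1}\bar g$. Then
$$-\ell/n=\tfrac12\lambda_0'\bar g+O(\eta|\bar g|^2).$$
If also $\overline{|g|^4}\le C$, then
$$-\ell/n=\tfrac12\lambda_0'\bar g+\beta\,\overline{(\lambda_0'g)^3}+O(|\bar g|^4).$$

*Proof.* (a) For (4.1), use $\chi(u)\ge u-u^2$ near zero. For ETEL, $\sum_ip_i(1+\lambda'g_i)=1$. Jensen's inequality then gives $\ell\le-\sum_i\log(1+\lambda'g_i)$, and the same bound follows.

(b) If $\bar g=0$, then $\ell=0$. Otherwise, the concave objective in (4.1) is negative on a sphere $|\lambda|=C'|\bar g|$, so its maximizer $\hat\lambda$ lies inside. The first order condition gives $\hat\lambda-\lambda_0=O(\eta|\bar g|)$. Under the fourth moment bound it gives $\hat\lambda-\lambda_0=O(|\bar g|^2)$.

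Put $s_r=\overline{(\hat\lambda'g)^r}$. Then
$$s_1-\tfrac12s_2=\tfrac12\lambda_0'\bar g+O(|\hat\lambda-\lambda_0|^2),$$
which proves both claims for (4.1).

The ETEL weights are proportional to $e^{-\hat\lambda'g_i}$, where $\hat\lambda$ is the maximizer for $\chi(u)=1-e^{-u}$. Hence
$$-\ell/n=s_1+\log\overline{e^{-\hat\lambda'g}}=\tfrac12s_2+O(\eta|\bar g|^2),$$
which gives the first claim.

Under the fourth moment bound, $-\ell/n=s_2/2-s_3/6+O(|\bar g|^4)$. The first order condition gives $s_1-s_2+s_3/2=O(|\bar g|^4)$. Adding the two relations yields
$$-\ell/n=s_1-\tfrac12s_2+\tfrac13s_3+O(|\bar g|^4).\qquad\square$$

**Lemma C.2.** Let Assumption 2 hold, $P\in\mathcal P(\alpha,2B)$ and $\psi_*=\psi(P)$. Trim with $1/\alpha\le\rho<1/2$. Let $G$ be $n^{-1/2}$ times the centered sum of the trimmed $g(x_i,\psi_*)$, and put $Z=-\mathcal I_P^{-1}\Gamma'\Delta^{-1}G$. Then $\mathrm{Var}\,Z=\mathcal I_P^{-1}+O(n^{-\epsilon})$.

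With probability $1-O(n^{-3})$, we have $|Z|\le CL$, and there is an $\ell_*\in[-CL^2,0]$ such that, on $\Psi$,
$$\ell(\psi_*+h/\sqrt n)=\ell_*-\tfrac12|h-Z|^2_{\mathcal I_P}+O(n^{-\epsilon})\quad\text{for }|h|\le L^2,$$
$$\ell(\psi_*+h/\sqrt n)\le-L^4/C\quad\text{for }|h|>L^2 .$$

*Proof.* Trimming changes the expectations of $g$ and $\partial g$ by $O(n^{\rho(1-\alpha)})=O(n^{\rho-1})$. It changes the expectation of $gg'$ by $O(n^{\rho(2-\alpha)})$. This gives the variance of $Z$.

The trimmed $g$ and $\partial g$ are bounded by $n^\rho$ and have bounded variance. The trimmed $gg'$ and $F^2$ are bounded by $n^{2\rho}$ and have variance $O(n^{2\rho})$. Apply Bernstein's inequality, using a grid of mesh $1/n$ for the supremum. With probability $1-O(n^{-3})$, the trimmed averages satisfy
$$\sup_\psi|\bar g(\psi)-Eg(X,\psi)|\le CL/\sqrt n,\qquad\overline{F^2}\le C,$$
$$\overline{\partial g}(\psi_*)=\Gamma+O(n^{-\epsilon}),\qquad\hat\Delta(\psi_*)=\Delta+O(n^{-\epsilon}).$$

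For $|h|\le L^2$, it follows that $\sqrt n\,\bar g=G+\Gamma h+O(n^{-\epsilon})$ and $\hat\Delta=\Delta+O(n^{-\epsilon})$. Apply Lemma C.1(b) and complete the square.

For $|h|>L^2$, identification gives $|\bar g|\ge\delta_n/C$. Apply Lemma C.1(a) with $\lambda$ parallel to $\bar g$ and of length a small multiple of $\delta_n$. $\square$

The next lemma is Cramér's moderate deviation theorem in the form that we need.

**Lemma C.3.** Let $Y$ be $n^{-1/2}$ times a sum of $n$ centered i.i.d. variables. Suppose that they have variance $1+O(n^{-\epsilon})$ and are bounded by $Cn^\rho$, with $\rho<1/2$. For each fixed $K$,
$$P(\pm Y>x)=\bar\Phi(x)(1+O(n^{-\epsilon})),\qquad0\le x\le KL .$$
If $u$ is even and absolutely continuous with $|u'(y)|\le C|y|e^{-|\Lambda(y)|}$, then
$$Eu(Y)=\int u\phi+O(n^{-1/2-\epsilon}).$$

*Proof.* We have $\log Ee^{xY}=x^2/2+O(n^{-\epsilon})$. Under the law $P^x$ tilted by $e^{xY}$, the variable $Y-x$ has mean $O(n^{-\epsilon})$ and variance $1+O(n^{-\epsilon})$. By the Berry–Esseen theorem, it is within $O(n^{-\epsilon})$ of the standard normal law in Kolmogorov distance. Also,
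$$P(Y>x)=e^{-x^2/2+O(n^{-\epsilon})}\,E^x\big[e^{-x(Y-x)};\,Y>x\big].$$
The normal value of the last expectation is $e^{x^2/2}\bar\Phi(x)\ge1/(CL)$. This proves the first claim.

For the second claim, integrate by parts. Since $y\bar\Phi(y)e^{\Lambda(y)}\le C/\sqrt n$, the error is at most
$$Cn^{-\epsilon}\int_0^{3L}y\,e^{\Lambda(y)}\bar\Phi(y)\,dy+C\int_{3L}^\infty y\,e^{-\Lambda(y)}dy=O(n^{-1/2-\epsilon}).\qquad\square$$

**Lemma C.4.** Under Assumption 4, let $Z=\sqrt n(\bar\xi-E^{P_t}\xi)+n^{-2}N$, where $N$ is an independent standard normal vector. Let $V_t=\mathrm{Var}^{P_t}\xi$, and let $\phi_{V_t}$ be the $N(0,V_t)$ density. Uniformly for $t$ near zero, the density of $Z$ is within $O(1/n)$ in $L^1$ of
$$\phi_{V_t}(z)\{1+n^{-1/2}H_t(z)\}.$$
Here $H_t$ is the first Edgeworth polynomial. It is odd and cubic, and its coefficients are $C^3$ in $t$.

*Proof.* Assumption 4(c) makes $V_0$ nonsingular. Let $m=\dim\xi$. We use two facts from Bhattacharya and Ranga Rao (1976, Sections 9 and 11).

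- The $L^1$ norm of a function is at most a constant times the largest $L^1$ norm of the derivatives of its Fourier transform of order at most $m+1$.
- For $|s|\le\sqrt n/C$, these derivatives of the difference between the characteristic function of the normalized sum and its one-term Edgeworth transform are at most $Cn^{-1}(1+|s|)^Ce^{-|s|^2/C}$. The constants depend only on $m$ and on finitely many standardized moments.

The Gaussian perturbation has a negligible effect on the range $|s|\le\sqrt n/C$.

Every characteristic function satisfies $1-|\varphi(2s)|^2\le4(1-|\varphi(s)|^2)$. So Assumption 4(c) extends to $|s|\ge1/C$. On $|s|>\sqrt n/C$, the derivatives of the characteristic function of $Z$ are therefore at most
$$n^Ce^{-n/C}(1+|s|)^Ce^{-|s|^2/(2n^4)}.$$
The integral of this bound is exponentially small. So is the integral of the derivatives of the Edgeworth transform over the same range. $\square$

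## References

Andrews, D. W. K. (1999). Consistent moment selection procedures for generalized method of moments estimation. *Econometrica* 67.

Bhattacharya, R. N. and Ranga Rao, R. (1976). *Normal Approximation and Asymptotic Expansions*. Wiley.

Chamberlain, G. (1987). Asymptotic efficiency in estimation with conditional moment restrictions. *Journal of Econometrics* 34.

Chib, S., Shin, M. and Simoni, A. (2018). Bayesian estimation and comparison of moment condition models. *Journal of the American Statistical Association* 113. arXiv:1606.02931.

Chib, S., Shin, M. and Simoni, A. (2022). Bayesian estimation and comparison of conditional moment models. *Journal of the Royal Statistical Society B* 84.

Chib, S., Shin, M. and Simoni, A. (2026). Testing for endogeneity: a moment-based Bayesian approach. arXiv:2603.07780.

Dawid, A. P. (1982). The well-calibrated Bayesian. *Journal of the American Statistical Association* 77.

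DiCiccio, T. J. and Romano, J. P. (1989). On adjustments based on the signed root of the empirical likelihood ratio statistic. *Biometrika* 76.

Ermakov, M. S. (2003). On asymptotically efficient statistical inference for moderate deviation probabilities. *Theory of Probability and Its Applications* 48.

Gneiting, T., Balabdaoui, F. and Raftery, A. E. (2007). Probabilistic forecasts, calibration and sharpness. *Journal of the Royal Statistical Society B* 69.

Hong, H., Preston, B. and Shum, M. (2003). Generalized empirical likelihood-based model selection criteria for moment condition models. *Econometric Theory* 19.

Johnson, B. R. and Truax, D. R. (1974). Asymptotic behavior of Bayes tests and Bayes risk. *Annals of Statistics* 2.

Johnson, V. E. (2005). Bayes factors based on test statistics. *Journal of the Royal Statistical Society B* 67.

Kakade, S. M. and Foster, D. P. (2008). Deterministic calibration and Nash equilibrium. *Journal of Computer and System Sciences* 74.

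Kitamura, Y. (2001). Asymptotic optimality of empirical likelihood for testing moment restrictions. *Econometrica* 69.

Kitamura, Y., Santos, A. and Shaikh, A. M. (2012). On the asymptotic optimality of empirical likelihood for testing moment restrictions. *Econometrica* 80.

Lazar, N. A. (2003). Bayesian empirical likelihood. *Biometrika* 90.

Monahan, J. F. and Boos, D. D. (1992). Proper likelihoods for Bayesian analysis. *Biometrika* 79.

Newey, W. K. and Smith, R. J. (2004). Higher order properties of GMM and generalized empirical likelihood estimators. *Econometrica* 72.

Otsu, T. (2011). Moderate deviations of generalized method of moments and empirical likelihood estimators. *Journal of Multivariate Analysis* 102.

Rubin, H. and Sethuraman, J. (1965). Bayes risk efficiency. *Sankhyā A* 27.

Schennach, S. M. (2005). Bayesian exponentially tilted empirical likelihood. *Biometrika* 92.

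Schennach, S. M. (2007). Point estimation with exponentially tilted empirical likelihood. *Annals of Statistics* 35.

Stein, C. (1956). Efficient nonparametric testing and estimation. *Proceedings of the Third Berkeley Symposium* 1.

Sueishi, N. (2024). Large sample justifications for the Bayesian empirical likelihood. *Econometric Theory* 40.

van der Vaart, A. W. (1998). *Asymptotic Statistics*. Cambridge University Press.
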